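# ProxQuant Converges: A Proof via One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxQuant trains quantized neural networks by taking prox-gradient steps on a regularized loss. Its main guarantee, due to Bai, Wang and Liberty, is that the squared gradient at the end of the shortest of $T$ steps is $O(1/T)$, with no convexity assumption. The usual proof has two separate parts: the descent lemma bounds the decrease of the objective, and a first-order optimality condition bounds its gradient.

We replace both parts by one three-point inequality, which follows from a single integration. Evaluated at the start of a step it gives the decrease, and evaluated near the end it gives the gradient bound. This proves the full theorem with the constant $18$, which we show is optimal. We also shorten the companion counterexample for the lazy prox-gradient method, using a regularizer whose prox operator is the cube root.

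## 1 Introduction

Storing the weights of a neural network in a few bits saves memory, but it turns training into a discrete problem. ProxQuant [3] relaxes this problem. It adds to the loss $L$ a regularizer $R$ that favors quantized weights, and it runs the prox-gradient method on $F=L+\lambda R$. Such a regularizer has several separated minima, so the analysis cannot rely on convexity of $R$.

The convergence theorem of [3] is proved by a standard scheme that uses each of its two hypotheses twice. The minimizing property of the new iterate is used in a comparison of values, and again in an optimality equation. Smoothness of $L$ is used in the descent lemma, and again to estimate the terms of that equation.

One use of each is enough. If a step moves from $x$ to $y$, then every point $z$ satisfies

$$
F(y)-F(z)\le \beta\big(\|z-x\|+\|y-x\|\big)\Big(\|z-x\|-\|y-x\|+\tfrac12\|z-y\|\Big), \tag{1}
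$$

where $\beta$ is the smoothness constant of $L$. The theorem follows by taking $z=x$ and $z\to y$. This paper makes three contributions.

- We prove the main theorem of [3] from (1), with unchanged hypotheses, stepsize, output index and constant (Section 3.1). The proof cites no lemma, writes no optimality equation, and never uses $\nabla R$.
- We reprove the non-convergence of lazy prox-gradient, with one quartic polynomial in place of the piecewise regularizer of [3] (Section 3.2).
- We show that the constant $18$ cannot be lowered, so merging the two estimates loses nothing (Section 3.3).

The standard proof is already short, and its two estimates reappear here as special cases of (1). The saving is that one computation, about as long as the proof of the descent lemma, now supplies both. The entire argument is in Appendix A.1 and is independent of our other two results.

### 1.1 Prior work

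**Two-estimate proofs.** The pairing of sufficient decrease with a bound on the gradient by the step length is formalized by Attouch, Bolte and Svaiter [2]. The proof in [3], which its authors describe as standard, has this form. Mairal [8] expresses the two estimates through the error of a majorizing surrogate. Gratton and Toint [7] give a short proof of the same shape for the difference-of-convex algorithm, and Rotaru, Patrinos and Glineur [9] obtain refined rates for that algorithm. Applied to ProxQuant, [7] and [9] require a lower curvature bound on $R$, which is not assumed here.

**Three-point inequalities.** The familiar prox-gradient inequality [4, Theorem 10.16] also compares $F(y)$ with an arbitrary $F(z)$, but it needs $R$ to be convex. Without convexity one has $F(y)-F(z)\le c\|z-x\|^2$ [8, Lemma 2.1]. For a nonzero step, the right side of this bound does not vanish at $z=y$, so it gives no control of $\nabla F(y)$. From model bounds of this kind, Drusvyatskiy, Ioffe and Lewis [6] obtain near-stationarity at a nearby point, using Ekeland's principle. The right side of (1) is negative at $z=x\ne y$ and also vanishes at $z=y$.

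**Slope estimates.** The closest idea is the slope estimate for proximal points of Ambrosio, Gigli and Savaré [1, Lemma 3.1.3]. They factor a difference of squared distances and let the comparison point tend to the minimizer, and we borrow this device. Our addition is the observation that the linearization error of $L$, integrated from $z$ to $y$, contains the same factor $\|z-x\|+\|y-x\|$. We do not know of an earlier appearance of (1).

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, the strength $\lambda>0$ is fixed, and $F=L+\lambda R$. The loss is *$\beta$-smooth* if it is differentiable and $\|\nabla L(u)-\nabla L(v)\|\le\beta\|u-v\|$ for all $u,v$. The prox operator of a function $f$ is

$$
\operatorname{prox}_f(u)=\operatorname*{arg\,min}_{z\in\mathbb R^d}\Big\{\tfrac12\|z-u\|^2+f(z)\Big\}.
$$

ProxQuant with batch gradients and stepsize $\eta$ is the iteration

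$$
\theta_{t+1}\in\operatorname{prox}_{\eta\lambda R}\big(\theta_t-\eta\nabla L(\theta_t)\big), \tag{2}
$$

where any minimizer may be chosen. The lazy prox-gradient method is

$$
\theta_{t+1}=\theta_t-\eta\nabla L\big(\operatorname{prox}_{\lambda R}(\theta_t)\big). \tag{3}
$$

## 3 Theoretical analysis

Section 3.1 states the guarantee for (2). Section 3.2 shows that (3) has no such guarantee, and Section 3.3 determines the best constant. The proofs are collected in Appendix A.

### 3.1 Convergence of ProxQuant

The following is the theorem of [3, Section 5.1], with its universal constant made explicit.

**Theorem 1 (Stationarity at the shortest step).** *Let $L$ be $\beta$-smooth, let $R$ be differentiable, and suppose that $F\ge F_\star$. Let $\theta_0,\dots,\theta_T$ satisfy (2) with $\eta=\frac1{2\beta}$. Then for every $T_{\rm best}\in\operatorname*{arg\,min}_{1\le t\le T}\|\theta_t-\theta_{t-1}\|$,*

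$$
\|\nabla F(\theta_{T_{\rm best}})\|^2\le\frac{18\beta\,(F(\theta_0)-F_\star)}{T}. \tag{4}
$$

**Remark.** The derivation of (1) uses no regularity of $R$. The same proof therefore covers the non-differentiable W-shaped regularizer used in the experiments of [3], provided $\|\nabla F(y)\|$ is read as the slope

$$
\limsup_{z\to y}\frac{[F(y)-F(z)]_+}{\|y-z\|}.
$$

This extension also follows from the subdifferential estimates of [2]. Here it needs neither subdifferentials nor smoothing. Theorem 1 is proved in Appendix A.1.

### 3.2 Oscillation of lazy prox-gradient

The next statement recovers the theorem of [3, Section 5.2] and removes its upper bound on the stepsize.

**Theorem 2 (A non-stationary two-cycle).** *There are $L$ and $R$ satisfying the hypotheses of Theorem 1 with the following property. For every $\eta>0$, some orbit of (3) alternates between two non-stationary points of $F$. In particular, $\|\nabla F(\theta_t)\|$ stays bounded away from zero.*

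**Remark.** We keep the loss $\theta^2/2$ and the symmetric two-cycle from [3]. The change is the regularizer, which is now the classical double well $(\theta^2-1)^2$, suitably scaled. Its quadratic term cancels both in the prox objective and in $F$, so no case analysis is needed. The theorem concerns a fixed $\lambda$; see Dockhorn et al. [5] for lazy methods with growing strength. The computation is in Appendix A.2.

### 3.3 Optimality of the constant

**Theorem 3 (Sharpness).** *Theorem 1 becomes false if $18$ is replaced by any smaller universal constant, even for $d=1$.*

**Remark.** In the example, the shortest step attains the gradient bound given by (1), while all but two of the steps nearly attain the decrease bound. The construction is in Appendix A.3.

## 4 Conclusion

Descent and approximate stationarity for a nonconvex prox-gradient step are the same inequality, read at the two ends of the step. This gives the ProxQuant guarantee with its optimal constant, using the minimizing property once and smoothness once. It would be interesting to find a comparable argument for the stochastic version with increasing regularization, which is the version used in practice.

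## A Proofs of theoretical results

### A.1 Proof of Theorem 1

Consider a step from $x$ to $y$ and any point $z$. Put $r=\|y-x\|$ and $\rho=\|z-x\|$. Expanding the square in (2) shows that $y$ minimizes $\beta\|\cdot-x\|^2+\langle\nabla L(x),\cdot\rangle+\lambda R(\cdot)$. Compare the values at $y$ and $z$, and add $L(y)-L(z)$ to both sides:

$$
\begin{aligned}
F(y)-F(z)
&\le\beta(\rho^2-r^2)+\int_0^1\big\langle\nabla L(sy+(1-s)z)-\nabla L(x),\,y-z\big\rangle\,ds\\
&\le\beta(\rho+r)\Big(\rho-r+\tfrac12\|z-y\|\Big).
\end{aligned}
$$

The second line holds because, by smoothness, the integrand is at most $\beta\,(sr+(1-s)\rho)\,\|z-y\|$. This is (1).

- At $z=x$ it reads $F(x)-F(y)\ge\beta r^2/2$.
- Its last factor is at most $\frac32\|z-y\|$. Dividing by $\|z-y\|$ and letting $z\to y$ from each direction gives $\|\nabla F(y)\|\le 3\beta r$.

Let $\delta$ be the length of the shortest step. Each of the $T$ steps lowers $F$ by at least $\beta\delta^2/2$, so

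$$
\|\nabla F(\theta_{T_{\rm best}})\|^2\le 9\beta^2\delta^2\le\frac{18\beta\,(F(\theta_0)-F_\star)}{T}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

On $\mathbb R$, take $L(\theta)=\theta^2/2$ and $R(\theta)=(\theta^2-1)^2/(4\lambda)$. Then $F(\theta)=(\theta^4+1)/4$. The hypotheses of Theorem 1 hold with $\beta=1$, and $0$ is the only stationary point.

Up to a constant, the objective defining $\operatorname{prox}_{\lambda R}(\theta)$ is $z^4/4-\theta z$. Its unique minimizer is the real cube root $\theta^{1/3}$, so (3) becomes

$$
\theta_{t+1}=\theta_t-\eta\,\theta_t^{1/3}.
$$

This map exchanges the two nonzero points $\pm(\eta/2)^{3/2}$. $\blacksquare$

### A.3 Proof of Theorem 3

Only the product $\lambda R$ matters, so take $\lambda=1$. Fix $T\ge2$ and $\varepsilon\in(0,1)$, and put $n=T-1$ and $a=1-\varepsilon$. Define a continuous increasing bijection of $\mathbb R$ by

$$
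q(\theta)=
\begin{cases}
3\theta-3a, & \theta\le0,\\
3a(\theta-1), & 0\le\theta\le1,\\
j-1+(\theta-j)^{\varepsilon}, & j\le\theta\le j+1,\quad j=1,\dots,n-1,\\
n-1+3(\theta-n), & \theta\ge n.
\end{cases}
$$

Let $L(\theta)=\theta|\theta|/2$ and $R(\theta)=\int_0^\theta q(u)\,du-\theta^2$. Then $L$ is $1$-smooth and $R$ is continuously differentiable.

With $\eta=1/2$, the step from $x$ minimizes $(z-x)^2+|x|z+R(z)$ over $z$. The derivative of this function is $q(z)-2x+|x|$, so the next iterate is $q^{-1}(2x-|x|)$. Starting at $\theta_0=-a$, the iterates are

$$
-a,\ 0,\ 1,\ \dots,\ n.
$$

The first step is the unique shortest one. Since $F'(\theta)=q(\theta)-2\theta+|\theta|$, we have $F'(\theta_{T_{\rm best}})=F'(0)=-3a$.

On the four types of pieces, $F'$ equals respectively

$$
-3a,\qquad 3a(\theta-1)-\theta,\qquad (\theta-j)^\varepsilon-1-(\theta-j),\qquad 2(\theta-n)-1.
$$

Thus $F$ decreases up to $n+\frac12$ and increases afterwards. Taking $F_\star=F(n+\frac12)$ and integrating gives

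$$
F(\theta_0)-F_\star=3a^2+\frac{3a+1}{2}+(T-2)\Big(\frac32-\frac1{1+\varepsilon}\Big)+\frac14\le 6+T\Big(\frac12+\varepsilon\Big).
$$

Any constant $C$ that can replace $18$ in (4) therefore satisfies

$$
C\ge\frac{9(1-\varepsilon)^2\,T}{6+T(\frac12+\varepsilon)}.
$$

Letting $T\to\infty$ and then $\varepsilon\to0$ gives $C\ge18$. $\blacksquare$
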